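# Explaining Dot-Product Kernel Clustering: Trading Leaves for Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Axis-aligned decision trees approximate Gaussian kernel $k$-means at a bounded loss in cost, but for the quadratic kernel this price of explainability can be infinite. We determine how the price grows with the dimension $d$ for every dot-product kernel, every number of clusters $k$ and every number of leaves. For a polynomial kernel of degree $q\ge3$, the price is bounded independently of $d$ exactly when the tree has at least $q(k-1)+1$ leaves. For degree two, the threshold is $\lfloor 5k/2\rfloor-1$. Below these thresholds the price is either infinite or of order $d^{q-s}$, for an integer $s$ that we identify. For the kernel $(1+\langle x,y\rangle)^q$ with odd $q\geq3$, trees with $k$ leaves have price $\Theta(d^{q-1}\log k)$ whenever $d\ge k$. For non-polynomial dot-product kernels, no number of leaves gives a finite price, even in the plane.

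## 1 Introduction

A clustering is easier to trust when each assignment can be traced to a few tests on individual features. Moshkovitz et al. (2020) therefore proposed describing $k$ clusters by an axis-aligned decision tree with $k$ leaves. The ratio between the cost of the best tree and the optimal cost is the *price of explainability*. For $k$-means, its worst case over all dimensions lies between $\Omega(k)$ (Gamlath et al., 2021; Esfandiari et al., 2022) and $O(k\log\log k)$ (Gupta et al., 2023). Appendix A reviews this literature.

Fleissner et al. (2024a) extended the question to kernel $k$-means. Using interval cuts, they proved a bound of $O(dk^2)$ for a class of product kernels that contains the Gaussian kernel. They also gave four points on which the quadratic kernel has infinite price with two leaves. For kernels outside their class they proposed growing additional leaves greedily, without a guarantee. They asked for lower bounds beyond those inherited from linear $k$-means.

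This leaves open how far such guarantees extend to polynomial kernels, and what additional leaves can achieve. We answer both questions for all dot-product kernels. The answer depends only on the highest degree $q$ and the lowest positive degree $q_0$ in the kernel's power series.

**Table 1.** The least number of leaves $N_s$ that gives price $O(d^{q-s})$, for fixed $k\ge2$ and $1\le s\le q$.

| Kernel | Example, with $t=\langle x,y\rangle$ | $N_1$ | $N_2$ | $N_s$ for $s\ge3$ |
|---|---|---|---|---|
| $q$ and $q_0$ odd | $(1+t)^3$ | $k$ | $2k-1$ | $s(k-1)+1$ |
| $q$ odd, $q_0$ even | $t^2+t^3$ | $2k$ | $2k$ | $s(k-1)+1$ |
| $q$ even | $t^2$, $(1+t)^4$ | $2k$ | $\lfloor5k/2\rfloor-1$ | $s(k-1)+1$ |

**Our contributions.** In Section 3 we construct datasets that are hard for every tree. To our knowledge, they give the first kernels whose price is finite in each dimension but necessarily grows polynomially with it. In Section 4 we build trees that match these lower bounds, and in Section 5 we combine the two to obtain Table 1. In particular, the price for the quadratic kernel is infinite below $2k$ leaves, of order $d$ from there up to $\lfloor5k/2\rfloor-2$ leaves, and dimension-free beyond. All proofs are self-contained.

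## 2 Background and preliminaries

**Kernel $k$-means.** A dataset $X$ is a finite collection of points in $\mathbb R^d$, with repetitions allowed. For a kernel $K$ with feature map $\psi$, put $\Delta(x,y)=\|\psi(x)-\psi(y)\|^2$. A partition $C_1,\dots,C_k$ of $X$ has cost
$$\sum_{l}\min_{\mu}\sum_{x\in C_l}\|\psi(x)-\mu\|^2=\sum_l\frac1{2|C_l|}\sum_{x,y\in C_l}\Delta(x,y). \tag{1}$$
We write $cost_{opt}(X)$ for the minimum over partitions into at most $k$ clusters.

**Definition 1 (Dot-product kernels).** A dot-product kernel has the form $K(x,y)=g(\langle x,y\rangle)$, where $g(t)=\sum_{j\ge0}a_jt^j$ is nonconstant, converges on $\mathbb R$, and has all $a_j\ge0$. We set $q=\sup\{j:a_j>0\}$ and $q_0=\min\{j\ge1:a_j>0\}$.

Such a kernel has the feature map $\psi(x)=(\sqrt{a_j}\,x^{\otimes j})_{j\geq0}$.

**Interpretable trees.** As in Fleissner et al. (2024a), each internal node tests whether one coordinate lies in an interval. On a finite dataset this includes one-sided cuts $x_i\le\theta$. As in Frost et al. (2020), each leaf carries one of $k$ labels, and $cost(T,X)$ is the cost of the partition by labels.

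**Definition 2 (The price of explainability with $L$ leaves).** For $L\ge k\ge2$, let
$$p_K(d,k,L)=\sup_{X\subset\mathbb R^d}\ \min_T\ \frac{cost(T,X)}{cost_{opt}(X)},$$
where $T$ has at most $L$ leaves. We read $0/0$ as $1$, and a positive number divided by $0$ as $\infty$.

The case $L=k$ is the worst-case price of Fleissner et al. (2024a). Throughout, $K$ is a dot-product kernel. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide constants that depend only on $K$. A subscript $k$ allows dependence on $k$ as well.

## 3 Obstacles to explaining dot-product kernels

There are three obstacles. The first is that, far from the origin, a kernel of infinite degree is much more sensitive to radial displacements than to tangential ones.

**Theorem 1 (Infinite degree implies infinite price).** If $q=\infty$, then $p_K(d,k,L)=\infty$ for all $d\ge2$ and $L\ge k\ge2$.

Normalizing $e^{\langle x,y\rangle}$ to have unit diagonal gives a Gaussian kernel. Thus the $O(dk^2)$ guarantee does not survive the removal of this normalization.

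The second obstacle is that an even power cannot distinguish $x$ from $-x$.

**Theorem 2 (Antipodal clusters require $2k$ leaves).** Suppose $q<\infty$ and at least one of $q,q_0$ is even. Then $p_K(d,k,L)=\infty$ whenever $L<2k$ and $d\ge1+\log_2k$.

The third obstacle is the source of the dependence on $d$. A sparse vector can agree with a dense one on every coordinate that the tree inspects. Sparse vectors are cheap to cluster together, but placing just one of them with the dense vector is very expensive.

**Theorem 3 (The price grows with the dimension).** Let $q<\infty$.

(a) If $1\le s<q$ and $L\le(s+1)(k-1)$, then $p_K(d,k,L)\gtrsim_k d^{q-s}$.

(b) If $q$ is even and $L<\lfloor5k/2\rfloor-1$, then $p_K(d,k,L)\gtrsim_k d^{q-1}$.

(c) If $q$ is odd and $d\ge k$, then $p_K(d,k,k)\gtrsim d^{q-1}\log k$.

The proofs are in Appendix C. They remain valid if every leaf forms its own cluster. Theorems 2 and 3 also hold if nodes may test membership of a coordinate in an arbitrary set.

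## 4 Decision trees with filters

We start from a set $\mathcal M\subset\mathbb R^d$ of at most $k$ *centers*, obtained by choosing a best representative of each optimal cluster. Every leaf receives a point of $\mathbb R^d$, its *anchor*, and is labeled by the center closest to that anchor under $\Delta$. We use two building blocks.

**Splitting.** Let $V\subset\mathbb R^d$ be a set of $m$ points, called *sites*. The random tree $\mathrm{Split}(V)$ has one site in each leaf, which serves as its anchor. At a node holding sites $M$ of diameter $D>0$, put
$$\lambda_c=1+m\min\{1,\|c\|^2/D^2\}\qquad(c\in M).$$
Draw the cut $x_i\le\theta$ with density, over pairs $(i,\theta)$, proportional to
$$f_i(\theta)=\min_{c\in M}\lambda_c|\theta-c_i|,\quad\text{restricted to}\quad \min_{c\in M}c_i<\theta<\max_{c\in M}c_i,\quad|\theta|\ge\frac{D}{32\sqrt d}. \tag{2}$$
Then recurse on both sides. The weights give extra protection to points near short sites. The restriction on $|\theta|$ prevents these points from being sent to very long sites.

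**Filtering.** For $b\ne0$ and an integer $t\ge0$, $\mathrm{Filter}(b,t)$ draws $t$ coordinates independently, choosing $i$ with probability $b_i^2/\|b\|^2$. It tests $x_i/b_i>1/2$ for each in turn. A failed test leads to a new leaf anchored at the origin, and a point that passes every test continues. A filter adds $t$ leaves, and each test saves one factor of $d$ in the price.

For even degrees, filtering $c$ and $-c$ separately would waste leaves. We instead work with $\bar x=(|x_1|,\dots,|x_d|)$, using the fact that a one-sided cut on $\bar x$ is an interval cut on $x$.

> **Algorithm 1: Split, filter, split**
>
> **Input:** centers $\mathcal M$ and an integer $1\le s\le q$. **Output:** a tree with anchored leaves.
>
> 1. Build $\mathrm{Split}(\{\bar c:c\in\mathcal M\})$, acting on $\bar x$. Stop at any node whose sites have diameter at most $R/(2\sqrt k)$, where $R$ is their largest norm. The centers reaching such a node form a *group*.
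> 2. Fix a center of smallest norm. For each group $G$ not containing it, append $\mathrm{Filter}(b_G,s-1)$, acting on $\bar x$. Here $b_G$ is the coordinatewise minimum of $\{\bar c:c\in G\}$.
> 3. At the remaining leaf of each group $G$, use the anchor $c$ if $G=\{c\}$. Otherwise append $\mathrm{Split}(G\cup-G)$, acting on $x$.

**Theorem 4 (Upper bounds on the price).** Let $q<\infty$ and $1\le s\le q$.

(a) Let $L=2k$ if $s=1$, let $L=\lfloor5k/2\rfloor-1$ if $s=2$, and let $L=s(k-1)+1$ if $s\ge3$. Then $p_K(d,k,L)\lesssim k^3(kd)^{q-s}$.

(b) If $q$ and $q_0$ are odd, then $p_K(d,k,s(k-1)+1)\lesssim k^2d^{q-s}$.

(c) If $q$ is odd and $q_0$ is even, then $p_K(d,k,2k)\lesssim k^2d^{q-2}$.

(d) If $q\ge3$ and both $q,q_0$ are odd, then $p_K(d,k,k)\lesssim k^2+d^{q-2}(d+k)\log k$.

Part (a) uses Algorithm 1. The other parts apply the building blocks directly to $x$ and need only one-sided cuts. The proofs are in Appendices D and E.

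## 5 The trade-off between leaves and dimension

**Theorem 5 (Price of explainability for polynomial kernels).** Let $q<\infty$ and $L\ge k\ge2$, and let $N_1,\dots,N_q$ be the entries of Table 1. If $L<N_1$, then $p_K(d,k,L)=\infty$ for all $d\ge1+\log_2k$. Otherwise,
$$p_K(d,k,L)=\Theta_k(d^{q-s}),\qquad s=\max\{j\le q:N_j\le L\}.$$
Moreover, if $q\ge3$ and both $q,q_0$ are odd, then uniformly over $d\ge k\ge2$,
$$p_K(d,k,k)=\Theta(d^{q-1}\log k).$$

*Proof.* The case $L<N_1$ is Theorem 2. For $L\geq N_1$, the upper bound is Theorem 4(a)–(c). The lower bound is trivial if $s=q$. If $s<q$, then $L<N_{s+1}$. Theorem 3(a) applies when $s\ge2$ or both degrees are odd, and Theorem 3(b) applies when $s=1$ and $q$ is even. In the middle row of the table, $s=1$ cannot occur because $N_1=N_2$. The last claim follows from Theorems 3(c) and 4(d), since $k^2\le d^{q-1}$. ∎

**Remark 1 (Interval cuts halve the size of the tree).** Let $q$ be even and allow only one-sided cuts. Then the least number of leaves giving a dimension-free price is $2q(k-1)+1$ or $2q(k-1)+2$ (Appendix F). For $q\ge4$, the interval cuts of Fleissner et al. (2024a) therefore save essentially half of the leaves.

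## 6 Conclusion and Discussion

Among dot-product kernels, worst-case guarantees extend precisely to polynomials. For these kernels additional leaves are necessary for a dimension-free price, and we have determined how many. Once the antipodal symmetry is paid for, every $k-1$ further leaves remove one power of $d$.

**On the dependence on $k$.** Our bounds are tight in $d$ for every $k$ and $L$. We have shown joint tightness in $k$ and $d$ only in the last case of Theorem 5. The correct order for $d<k$, and the optimal dependence on $k$ when $L>k$, remain open.

## A Related work on explainable clustering

Dimension-free bounds are known for all $\ell_p^p$ objectives with $p\geq1$ (Gamlath et al., 2021), with an improvement for $p>2$ by Kulkarni (2026). Additional leaves were studied by Frost et al. (2020) and by Makarychev and Shan (2022), who obtain a polylogarithmic price for $k$-means with $(1+\delta)k$ leaves. For kernel clustering, Fleissner et al. (2024b) give distribution-dependent guarantees, Ohl et al. (2024) optimize the kernel objective greedily, and Argov and Wagner (2025) use spectral methods. We know of no earlier finite worst-case bound for polynomial kernels of degree at least two.

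Several of our ingredients come from this literature.

- With all $\lambda_c=1$ and no restriction on $|\theta|$, the density (2) is essentially the one used for $k$-means by Makarychev and Shan (2021) and Gamlath et al. (2021). Esfandiari et al. (2022) use a reweighted form. The analysis by distance scales also follows these papers.
- Perturbing centers in single coordinates goes back to Moshkovitz et al. (2020).
- Theorem 3(c) adapts the hitting-set instances of Gupta et al. (2023) and Bandyapadhyay et al. (2022).
- Theorem 2 extends the four-point example of Fleissner et al. (2024a).

## B The geometry of polynomial kernels

Let $q<\infty$ and put $\omega(r)=\sum_{j=1}^qa_jr^{2j-2}$. This function is nondecreasing, and
$$\omega(R)\le(R/r)^{2q-2}\,\omega(r)\qquad(0<r\le R). \tag{3}$$

**Lemma 1.** With $r=\max\{\|x\|,\|y\|\}$,
$$\tfrac14\,\omega(r)\min\{\|x-y\|,\|x+y\|\}^2\le\Delta(x,y)\le q^2\omega(r)\|x-y\|^2.$$
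If $q$ is odd and $r\ge1$, or if $q_0$ is odd and $r\le1$, then also $\Delta(x,y)\gtrsim\omega(r)\|x-y\|^2$.

*Proof.* Telescoping gives $\|x^{\otimes j}-y^{\otimes j}\|\le jr^{j-1}\|x-y\|$, which proves the upper bound.

For the lower bounds, assume $r=\|x\|>0$. Contracting $j-1$ tensor factors with the unit vector $x/r$ does not increase the norm, so
$$\|x^{\otimes j}-y^{\otimes j}\|\ge r^{j-1}\|x-\mu y\|,\qquad\mu=(\langle x,y\rangle/r^2)^{j-1}\in[-1,1].$$
If $\mu\ge0$, then $\|x-\mu y\|\ge(1-\mu)\|y\|$, and the triangle inequality gives $\|x-y\|\le2\|x-\mu y\|$. If $\mu<0$, the same argument bounds $\|x+y\|$. Square and sum over $j$ with weights $a_j$.

For the last claim, note that $\mu\ge0$ when $j$ is odd. Keep only the term $j=q$ when $r\ge1$, or $j=q_0$ when $r\le1$. In either case that term is at least a constant fraction of $\omega(r)$. ∎

**Lemma 2.** Let $H_j(x,y)=\langle x,y\rangle^j$. Then $p_K(d,k,L)\ge p_{H_j}(d,k,L)$ for $j\in\{q_0,q\}$.

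*Proof.* Scaling a dataset $X$ by $\gamma>0$ does not change which partitions trees can realize. For each of the finitely many partitions, its $K$-cost on $\gamma X$, divided by $a_j\gamma^{2j}$, tends to its $H_j$-cost on $X$. Here $\gamma\to\infty$ for $j=q$, and $\gamma\to0$ for $j=q_0$. If the best tree has positive $H_j$-cost, the ratios converge, possibly to $\infty$. Otherwise the $H_j$-ratio is $1$ and there is nothing to prove. ∎

## C Proofs from Section 3

We use two facts. First, every leaf is a product of subsets of $\mathbb R$. Second, suppose $(x^{(j)},y^{(j)})$ are disjoint pairs of data points and each pair shares a leaf. Since $\|\psi(x)-\mu\|^2+\|\psi(y)-\mu\|^2\ge\Delta(x,y)/2$ for every $\mu$,
$$cost(T,X)\ge\tfrac12\sum_j\Delta(x^{(j)},y^{(j)}). \tag{4}$$

### C.1 Proof of Theorem 1

Work in the first two coordinates. Let $z=(\rho,\rho)$ and $t=\|z\|^2$. Take the $4L$ points
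$$x^{(j)}=z+\epsilon(2j,-2j),\qquad y^{(j)}=x^{(j)}+\epsilon(1,1),\qquad j=1,\dots,2L.$$
On each axis, the $2L$ pairs span disjoint intervals. An interval cut therefore separates at most two pairs, so some pair shares a leaf.

Taylor expansion of $K$ gives
$$\lim_{\epsilon\to0}\epsilon^{-2}\Delta(z+\epsilon u,z+\epsilon v)=g'(t)\|u-v\|^2+g''(t)\langle z,u-v\rangle^2.$$
By (4), every tree costs at least $(g'(t)+tg''(t)-o(1))\epsilon^2$. Within each of the clusters $\{x^{(j)}\}$ and $\{y^{(j)}\}$, differences are orthogonal to $z$ and have squared norm at most $32L^2\epsilon^2$. Hence $cost_{opt}\le(128L^3g'(t)+o(1))\epsilon^2$, and
$$p_K(d,k,L)\ge\frac{tg''(t)}{128L^3g'(t)}.$$
The quotient $tg''(t)/g'(t)$ is the mean of $j-1$ under weights proportional to $ja_jt^{j-1}$. Since infinitely many $a_j$ are positive, it tends to infinity with $t$. ∎

### C.2 Proof of Theorem 2

By Lemma 2 we may take $K=H_j$ with $j$ even. Let $X$ consist of $k$ distinct antipodal pairs in $\{\pm1\}^d$. Then $cost_{opt}=0$, and $\Delta(x,y)>0$ unless $y=\pm x$.

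With fewer than $2k$ leaves, some leaf holds two points. If they are antipodal, the leaf is a product set containing the whole cube, and hence all of $X$. In either case it holds two points with $\Delta>0$. ∎

### C.3 Proof of Theorem 3

By Lemma 2 we may take $K=H_q$. Then $\Delta(x,0)=\|x\|^{2q}$ and $\Delta(x,y)\ge(\|x\|^q-\|y\|^q)^2$. As the price is at least $1$, we may assume that $d$ is large in terms of $k$ and $q$ in (a) and (b), and that $d\ge16$ in (c). We write $\mathbf 1_S$ for the indicator vector of $S$.

**Part (a).** Choose $k-1$ disjoint blocks of $n=\lfloor d/(k-1)\rfloor\ge4s$ coordinates. For each block $B$, include $\mathbf 1_B$ and all $\mathbf 1_S$ with $S\subset B$ and $|S|\le s$. Making each $\mathbf 1_B$ a singleton and putting all other points together gives $cost_{opt}\le k(n+1)^ss^q$.

The tree has fewer than $(s+1)(k-1)$ internal nodes. So for some block $B$, the set $S\subset B$ of coordinates that it cuts has size at most $s$. The points $\mathbf 1_B$ and $\mathbf 1_S$ agree on every coordinate that is cut, so they share a leaf. By (4), the cost is at least $\frac12(n^{q/2}-s^{q/2})^2\ge n^q/8$. The ratio is $\gtrsim n^{q-s}/k$.

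**Part (b).** Put $h=\lfloor(k-1)/2\rfloor$ and $n=\lfloor(d-2)/k\rfloor$. Choose $h$ disjoint blocks that avoid coordinates $1$ and $2$. Each block $B=B'\cup B''$ consists of two halves of size $n$. The dataset contains:

- for each block, four *large* points $\pm\mathbf 1_{B'}\pm\mathbf 1_{B''}$;
- for each block, the *small* points $\pm e_i$ with $i\in B$;
- if $k$ is even, $n^q$ copies of each of the four *heavy* points $\pm e_1\pm e_2$.

The large points form $2h$ antipodal clusters of cost zero. If $k$ is odd, put the small points in the one remaining cluster. If $k$ is even, use the two remaining clusters for the antipodal heavy points and add the small points to one of them. In both cases $cost_{opt}\le4hn(1+2^q)$.

Suppose a tree costs less than $n^q/2$. By (4), no leaf contains a large and a small point, two orthogonal large points, or two orthogonal heavy points.

Fix a block $B$. A product set containing two antipodal large points of $B$ contains all four, so these four points occupy four different leaves. A product set containing all small points of $B$ also contains its large points, so the small points occupy at least two further leaves. The paths to six leaves branch at five internal nodes. All these points agree outside $B$, so the five nodes cut coordinates of $B$.

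Likewise, when $k$ is even, the heavy points occupy four leaves and force three nodes on coordinates $1$ and $2$. The tree thus has at least $5h+1$ leaves for odd $k$, and at least $5h+4$ for even $k$. Both numbers equal $\lfloor5k/2\rfloor-1$. Every smaller tree therefore has ratio $\gtrsim n^{q-1}/k$.

**Part (c).** Put $h=\lfloor\log_2k\rfloor$ and $n=2^h\lfloor d/2^h\rfloor\ge d/2$, and work in $\mathbb R^n$. Assign a vector $u_i\in\mathbb F_2^h$ to each coordinate $i$, using all vectors equally often. For $\alpha\in\mathbb F_2^h$, define $c^\alpha\in\{0,1\}^n$ by $c^\alpha_i=\langle\alpha,u_i\rangle\bmod2$. Add the points $2\cdot\mathbf 1,3\cdot\mathbf 1,\dots$ until there are $k$ *sites* in total.

One site is the origin, and distinct sites have squared distance at least $n/2$. The dataset consists of $h$ copies of each site together with $e_1,\dots,e_n$. Clustering the $e_i$ with the origin gives $cost_{opt}\le n$.

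If two sites share a leaf, Lemma 1 and (4) give cost $\gtrsim hn^q$. Otherwise each of the $k$ leaves contains exactly one site. Let $I$ be the set of $i$ for which $e_i$ lies outside the origin's leaf. That leaf is a product set, so it contains every binary vector that vanishes on $I$. If $|I|<h$, some $c^\alpha$ with $\alpha\ne0$ vanishes on $I$, a contradiction.

Hence at least $h$ of the $e_i$ lie in leaves with nonzero sites. Pair $h$ of them with distinct copies of those sites. By (4), the cost is at least $\frac h2((n/2)^{q/2}-1)^2\gtrsim hn^q$. ∎

## D Analysis of splitting and filtering

**Lemma 3.** Let $|V|=m$, $v\in V$ and $x\in\mathbb R^d$. Put $\delta=\|x-v\|$ and $r=\max\{\|x\|,\|v\|\}$. Let $D_*$ be the diameter of the sites at the node where $\mathrm{Split}(V)$ separates $x$ from $v$, with $D_*=0$ if there is no such node. Then, with absolute constants:

(i) $D_*\le32\sqrt d\,r$;

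(ii) $\mathbb E D_*^2\lesssim m^2\delta^2$;

(iii) $\mathbb E[D_*^2\,\mathbf 1\{h<D_*\le2h\}]\lesssim(1+mr^2/h^2)\,\delta^2\log(2m)$ for every $h>0$.

The site $w$ in the leaf of $x$ satisfies $\|w-v\|\le D_*$.

*Proof.* The last claim holds because either $w=v$, or both sites belong to the separating node. A separating threshold lies between $x_i$ and $v_i$, so $|\theta|\le r$. With (2), this gives (i).

*Distant sites are separated often.* Consider a node with sites $M$ and diameter $D>0$. Suppose $y,z\in M$ and $\|y-z\|\ge D/4$. We claim that the cuts separating $y$ from $z$ have $f$-mass at least $\kappa D^2$, where $\kappa=2^{-21}$.

Put $\ell_i=|y_i-z_i|/4$ and $I=\{i:\ell_i\ge D/(32\sqrt d)\}$. Then
$$\frac{D^2}{512}\le\frac{D^2}{256}-\frac{D^2}{1024}\le\sum_{i\in I}\ell_i^2\le D^2.$$
For $i\in I$, let $J_i$ be the open interval of length $\ell_i$ that lies between $y_i$ and $z_i$ and is adjacent to an endpoint of largest absolute value. On $J_i$ we have $|\theta|\ge\ell_i$. All thresholds in $J_i$ are therefore allowed by (2), and they separate $y$ from $z$.

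Let $\Lambda_i=1+\sum_{c\in M:\,c_i\in J_i}1/\lambda_c$. The set $\{\theta\in J_i:f_i(\theta)<\tau\}$ has length at most $2\tau\Lambda_i$. Indeed, a site with $c_i\in J_i$ accounts for length at most $2\tau/\lambda_c$. All other sites together account for at most $\tau$ at each end, since $\lambda_c\ge1$. Thus
$$\int_{J_i}f_i\ge\int_0^\infty(\ell_i-2\tau\Lambda_i)_+\,d\tau=\frac{\ell_i^2}{4\Lambda_i}.$$
Since $c_i\in J_i$ implies $\ell_i\le|c_i|$, the choice of $\lambda_c$ gives
$$\sum_{i\in I}\ell_i^2\Lambda_i\le D^2+\sum_{c\in M}\frac{\min\{\|c\|^2,D^2\}}{\lambda_c}\le2D^2.$$
By Cauchy–Schwarz, $\sum_{i\in I}\ell_i^2/(4\Lambda_i)\ge(D^2/512)^2/(8D^2)=\kappa D^2$. This proves the claim. In particular, the density (2) can be normalized.

*Summing along the path of $v$.* At an internal node $u$ on this path, let $D_u$ be the diameter, $W_u\ge\kappa D_u^2$ the total $f$-mass, and $\lambda_{u,v}$ the weight of $v$. Since $f_i(\theta)\le\lambda_{u,v}|\theta-v_i|$, the cuts separating $x$ from $v$ have mass at most $\lambda_{u,v}\delta^2/2$. So for every interval $A\subset(0,\infty)$,
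$$\mathbb E[D_*^2\,\mathbf 1\{D_*\in A\}]\le\frac{\delta^2}2\,\mathbb E\sum_{u:\,D_u\in A}\lambda_{u,v}\frac{D_u^2}{W_u}. \tag{5}$$
The path has at most $m-1$ internal nodes and $\lambda_{u,v}\le m+1$. This proves (ii).

For (iii), let $F_u$ count the sites at $u$ whose distance from $v$ exceeds $h/2$. This count never increases along the path. If $h<D_u\le2h$, then $F_u\ge1$. By the claim, each counted site is then separated from $v$ with conditional probability at least $\kappa D_u^2/W_u$.

Removing $j$ of these sites lowers the harmonic sum $1+\frac12+\dots+\frac1{F_u}$ by at least $j/F_u$. Its conditional expected decrease at such a node is therefore at least $\kappa D_u^2/W_u$. Its total decrease is at most $1+\log m$, so
$$\mathbb E\sum_{u:\,h<D_u\le2h}\frac{D_u^2}{W_u}\le\frac{1+\log m}{\kappa}.$$
At these nodes $\lambda_{u,v}\le1+mr^2/h^2$, and (5) gives (iii). ∎

**Lemma 4.** A point $x$ passes $\mathrm{Filter}(b,t)$ with probability at most $(4\|x\|^2/\|b\|^2)^t$. If $\|y\|\le2\|b\|$ and $y_i/b_i\ge1$ whenever $b_i\ne0$, then
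$$\Pr[x\text{ fails}]\cdot\|x\|^2\le(32t+2)\|x-y\|^2.$$

*Proof.* Passing the test on coordinate $i$ implies $b_i^2\le4x_i^2$, which gives the first claim. Failing it implies $b_i^2\le4(x_i-y_i)^2$, so $\Pr[x\text{ fails}]\le\min\{1,4t\|x-y\|^2/\|b\|^2\}$. Now use $\|x\|^2\le8\|b\|^2+2\|x-y\|^2$. ∎

## E Proof of Theorem 4

By averaging in (1), each optimal cluster $C$ contains a point $c$ for which $\sum_{x\in C}\Delta(x,c)$ is at most twice the cost of $C$. These points form $\mathcal M$.

Let $z(x)$ be the anchor of the leaf of $x$, and let $c'$ be that leaf's label. For every center $c$, the triangle inequality in feature space and the choice of $c'$ give
$$\sqrt{\Delta(x,c')}\le2\sqrt{\Delta(x,z(x))}+\sqrt{\Delta(x,c)}.$$
To prove a bound $p_K\lesssim A$ with $A\ge1$, it therefore suffices to show
$$\mathbb E\,\Delta(x,z(x))\lesssim A\,\Delta(x,c)\qquad\text{for all }x\in\mathbb R^d,\ c\in\mathcal M. \tag{6}$$
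Fix $x$ and $c$, and put $r=\max\{\|x\|,\|c\|\}$. If $r=0$, every construction below gives $z(x)=0$, so assume $r>0$. In each case we choose $v\in\{c,-c\}$ such that $\delta=\|x-v\|$ satisfies
$$\omega(r)\delta^2\lesssim\Delta(x,c). \tag{7}$$

### E.1 Part (a)

**Number of leaves.** A filtered group $G$ uses $s$ leaves if $|G|=1$, and at most $2|G|+s-1$ leaves otherwise. The unfiltered group saves $s-1$ leaves.

- For $s=1$, the total is at most $2k$.
- For $s=2$, at most $\lfloor k/2\rfloor$ groups are not singletons, so the total is at most $2k+\lfloor k/2\rfloor-1$.
- For $s\ge3$ and $|G|\ge2$ we have $2|G|+s-1\le s|G|$, so the total is at most $sk-(s-1)$.

**Norms within a group.** Let $y\in G$ have the largest norm $R$. By the stopping rule, $\|\bar y-b_G\|^2\le\sum_{y'\in G}\|\bar y-\bar y'\|^2\le R^2/4$. Hence
$$R/2\le\|b_G\|\le\|y'\|\le R\qquad(y'\in G). \tag{8}$$
In particular, $b_G\ne0$ for every filtered group.

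**Cost.** Let $v$ be the nearer of $\pm c$ to $x$. Then (7) holds by Lemma 1, and $\|\bar x-\bar c\|\le\delta$. Condition on Step 1. Let $G$ be the group reached by $x$, and let $R$ be its largest norm. A point that fails a filter incurs $\Delta(x,0)\le q^2\omega(r)\|x\|^2$.

*Case 1: $c\in G$.* By (8), Lemma 4 applies to $\bar x$ with $y=\bar c$. Failure thus contributes $\lesssim\omega(r)\delta^2$ to the left side of (6). If $x$ passes and $G=\{c\}$, it incurs $\Delta(x,c)$. If $|G|\geq2$, Step 3 sends it to an anchor $w$ with $\|w\|\le R\le2r$. Lemma 3(ii) gives $\mathbb E\|x-w\|^2\lesssim k^2\delta^2$. By Lemma 1 and (3), this case contributes $\lesssim k^2\Delta(x,c)$.

*Case 2: $c\notin G$.* Step 1 separated $\bar x$ from $\bar c$ at a node of some diameter $D_*$. That node did not meet the stopping rule, so $R$ and $\|c\|$ are both at most $2\sqrt kD_*$. Put $\rho=\delta+2\sqrt kD_*$. Then $x$ and all its possible anchors have norm at most $\rho$. Step 1 is a pruning of a Split tree, so Lemma 3 gives
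$$R\le64\sqrt{kd}\,r,\qquad\mathbb E[\rho^2\,\mathbf 1\{c\notin G\}]\lesssim k^3\delta^2.$$
Failure costs $\lesssim\omega(r)\rho^2$, and so does passing if $R\le2r$.

If $R>2r$, then by (8) every center in $G$ is longer than $c$, so $G$ is filtered. By Lemmas 1 and 4 and (3), passing contributes
$$\lesssim(r/R)^{2(s-1)}\omega(R)\rho^2\le(R/r)^{2(q-s)}\omega(r)\rho^2\lesssim(kd)^{q-s}\omega(r)\rho^2.$$
Taking expectations and using (7) proves (6) with $A=k^3(kd)^{q-s}$. ∎

### E.2 Parts (b) and (c)

Consider $\mathrm{Split}(V)$ with $v\in V$ and $|V|\le2k$. Let $w$ be the site reached by $x$, and put $R=\|w\|$. Lemma 3 gives
$$R\le33\sqrt d\,r,\qquad\mathbb E\|x-w\|^2\lesssim k^2\delta^2. \tag{9}$$

Suppose $\mathrm{Filter}(w,s-1)$ is appended at this leaf, with anchor $w$ for points that pass. By Lemma 4 with $y=w$, failure contributes $\lesssim\omega(r)\|x-w\|^2$. The same bound holds for passing if $R\le r$. If $R>r$, passing contributes $\lesssim(r/R)^{2(s-1)}\omega(R)\|x-w\|^2$. By (3) and (9),
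$$\mathbb E[\Delta(x,z(x))\mid\mathrm{Split}(V)]\lesssim d^{q-s}\omega(r)\|x-w\|^2. \tag{10}$$
Lemma 1 shows that (10) also holds at an unfiltered leaf with $R\le r$. If (10) holds at every leaf that $x$ can reach, then (7) and (9) give (6) with $A=k^2d^{q-s}$.

For (b), take $V=\mathcal M$ and $v=c$. Lemma 1 gives (7). Filter every leaf except one whose site has smallest norm. At that leaf $R\le r$, so (10) holds throughout. The tree has at most $k+(s-1)(k-1)=s(k-1)+1$ leaves.

For (c), take $s=2$ and $V=\mathcal M\cup\{-y:y\in\mathcal M,\ \|y\|\le1\}$. Filter exactly the sites of norm greater than $1$. This uses at most $2k$ leaves. Choose $v=c$ if $\|c\|>1$, and the nearer of $\pm c$ otherwise. Lemma 1 gives (7) in both cases. It remains to check an unfiltered leaf with $r<R\le1$. There,
$$\omega(R)/\omega(r)\lesssim(R/r)^{2q_0-2}\lesssim d^{q_0-1}\le d^{q-2},$$
so (10) again follows from Lemma 1. ∎

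### E.3 Part (d)

Use $\mathrm{Split}(\mathcal M)$ without filters and take $v=c$, so that (7) holds. By Lemmas 1 and 3,
$$\Delta(x,z(x))\le q^2\omega(r+D_*)(\delta+D_*)^2.$$
By Lemma 3(ii), the event $D_*\le r$ contributes $\lesssim k^2\omega(r)\delta^2$ in expectation.

If $D_*>r$, then $\delta\le2D_*$, and the cost is $\lesssim\omega(r)(D_*/r)^{2q-2}D_*^2$. Apply Lemma 3(iii) with $h=2^jr$. By Lemma 3(i), only $1\le2^j\le32\sqrt d$ matters. These events contribute
$$\lesssim\omega(r)\delta^2\log k\sum_j4^{j(q-1)}(1+k4^{-j})\lesssim\omega(r)\delta^2\,(d^{q-1}+kd^{q-2})\log k,$$
where both sums grow geometrically because $q\ge3$. Together with (7), this proves (6) with $A=k^2+d^{q-2}(d+k)\log k$. ∎

## F One-sided cuts (Remark 1)

For the upper bound, apply Appendix E.2 with $V=\mathcal M\cup-\mathcal M$ and $s=q$, taking $v$ to be the nearer of $\pm c$. Filter every site whose norm is not minimal. This gives price $\lesssim k^2$ with at most $2k+(q-1)(2k-2)=2q(k-1)+2$ leaves.

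For the lower bound, take $K=H_q$, since the proof of Lemma 2 also applies to one-sided cuts. Use the dataset of Theorem 3(a) with $s=q-1$, together with its negative. As $q$ is even, $cost_{opt}\lesssim kn^{q-1}$.

A tree of cost less than $n^q/8$ must separate each $\mathbf 1_B$ from all the sparse points $\mathbf 1_S$. It therefore has at least $q$ nodes on the block $B$ that distinguish the values $0$ and $1$. Symmetrically, it has at least $q$ nodes on $B$ that distinguish $0$ and $-1$. No one-sided cut does both, so the tree has at least $2q(k-1)+1$ leaves. With fewer leaves, the price is $\gtrsim_k d$. ∎
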